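\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Open Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\OPT}{\mathrm{OPT}}
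\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title[Optimization without oversampling]{Randomized versus deterministic optimization\\ without oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the computation of the supremum of a function from a convex and symmetric class by means of function
values. Krieg proved that the minimal error of deterministic algorithms with $8n-1$ values is at most $Cn^2$ times the
minimal error of randomized algorithms with $n$ values. He asked whether a polynomial bound remains true if both
algorithms get the same number of values. We show that it does: with $n$ values on both sides, the ratio of the errors
is at most $Cn^3\log^4(en)$. We also show that the bound of order $n^2$ holds with any oversampling factor $1+\eps$ in
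place of $8$, and that it fails for the factor $1$, where the ratio can be of order $n^{7/3}$. The upper bounds come from
two new inequalities between minimal errors and Bernstein widths, neither of which needs a gap between the number of
function values and the index of the width.
\end{abstract}

\maketitle

\section{Introduction and results}

Let $B(D)$ be the space of bounded real functions on a nonempty set $D$, equipped with the uniform norm, and let
$F\subset B(D)$ be nonempty, convex and symmetric. The task is to approximate
\[
 S(f):=\sup_{x\in D}f(x)
\]
for an unknown $f\in F$ from finitely many function values, which may be requested adaptively. We denote by
$e_n^{\dt}(S,F)$ the smallest worst-case error that a deterministic algorithm can achieve with $n$ values, and by
$e_n^{\ran}(S,F)$ the corresponding number for the expected error of randomized algorithms; see
Section~\ref{sec:prelim} for the definitions and \cite{No88} for background. The class may be unbounded, so that all
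inequalities are meant in $[0,\infty]$. The letters $c$ and $C$ stand for positive absolute constants that may change
from line to line.

Krieg~\cite[Theorem~1.1]{Kr26} recently obtained a bound on the gain of randomization that is valid for all such
classes:
\begin{equation}\label{eq:krieg}
 e_{8n-1}^{\dt}(S,F)\le C\,n^2\,e_n^{\ran}(S,F)\qquad\text{for }n\ge50 .
\end{equation}
With $4n-1$ in place of $8n-1$ he gets the factor $n^3$. For fewer function values no bound was available, and he
posed the following question \cite[Open Problem~7.2]{Kr26}.
\begin{quote}
\emph{Is the gain of randomization still polynomial in $n$ if both algorithms have the same budget?}
\end{quote}
Our first result gives a positive answer. It covers every amount of oversampling. For integers $1\le k\le n$ we put
\[
 \kappa_{n,k}:=\min\Bigl\{\frac nk,\ \log(en)\Bigr\}.
\]

\begin{theorem}\label{thm:upper}
Let $F\subset B(D)$ be nonempty, convex and symmetric. Then, for all $1\le k\le n$,
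\begin{equation}\label{eq:main}
 e_{n+k-1}^{\dt}(S,F)\;\le\;C\,\frac{n^3}{k}\,\kappa_{n,k}^4\;e_n^{\ran}(S,F).
\end{equation}
In particular, for all $n\in\N$ and $0<\eps\le1$,
\begin{align}
 e_{n}^{\dt}(S,F)\;&\le\;C\,n^3\log^4(en)\;e_n^{\ran}(S,F),\label{eq:none}\\
 e_{\lfloor(1+\eps)n\rfloor}^{\dt}(S,F)\;&\le\;C\,\eps^{-5}\,n^2\;e_n^{\ran}(S,F).\label{eq:eps}
\end{align}
\end{theorem}

Thus the factor $8$ in \eqref{eq:krieg} can be replaced by any number larger than one. Our second result says that it
cannot be replaced by one.

\begin{theorem}\label{thm:lower}
For all $1\le k\le n$ there are a set $D$ and a nonempty, bounded, convex and symmetric class $F\subset B(D)$ with
\[
 e_{n+k-1}^{\dt}(S,F)\ge\frac12\qquad\text{and}\qquad e_n^{\ran}(S,F)\le C\,\Bigl(\frac kn\Bigr)^{7/3}.
\]
In particular, $e_n^{\dt}(S,F)\ge c\,n^{7/3}\,e_n^{\ran}(S,F)$ for the class with $k=1$.
\end{theorem}

It was noted in \cite[Open Problem~7.2]{Kr26} that no class with $e_n^{\dt}/e_n^{\ran}$ larger than $n^{3/2}$ was
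known. By the two theorems, the exponent of the largest possible gain without oversampling lies between $7/3$ and $3$.
We do not determine its exact value.

As in \cite{Kr26}, we pass from randomized to deterministic algorithms through the \emph{Bernstein widths}. For
$m\in\N_0$, the width $b_m(F)$ is the supremum of all $\lambda\ge0$ such that $F$ contains
$\{f\in V\colon\norm f_\infty\le\lambda\}$ for some subspace $V\subset B(D)$ of dimension $m+1$; it is zero if there is no
such subspace. The number $8$ in \eqref{eq:krieg} is the product of three factors $2$. The randomized algorithm is run
on both $f$ and $-f$ in order to estimate $\norm f_\infty$; the estimation of the norm is then shown to be hard on a ball
whose dimension is twice the number of measurements; and the deterministic algorithm is given twice as many values as
this dimension. The next theorem removes all three factors.

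\begin{theorem}\label{thm:bernstein}
Let $F\subset B(D)$ be nonempty, convex and symmetric. Then
\begin{align}
 e_{n+k-1}^{\dt}(S,F)\;&\le\;C\,\frac nk\,\log^2\Bigl(\frac{en}k\Bigr)\max_{k/4\le j\le n+1}j\,b_{n+j-1}(F)
 &&\text{for }1\le k\le n,\label{eq:det-bern}\\
 e_n^{\ran}(S,F)\;&\ge\;\frac{c}{(n+j)^2\,\kappa_{n+j,j}^2}\;j\,b_{n+j-1}(F)
 &&\text{for }n,j\in\N.\label{eq:ran-bern}
\end{align}
The bound \eqref{eq:ran-bern} remains true if the randomized algorithm may use arbitrary linear measurements.
\end{theorem}

For $k=1$, the single-index estimate $e_n^{\dt}(S,F)\le(n+1)^2b_n(F)$ of \cite[Proposition~3.1]{Kr26} would only lead
to the exponent $4$ in \eqref{eq:none}. It is open whether $(n+1)^2$ can be replaced by $Cn$ there
\cite[Remark~3.3]{Kr26}; for general linear measurements this is a theorem of Ullrich~\cite{Ul26}. We get around this
question by using all the widths $b_n,\dots,b_{2n}$ at once. By \eqref{eq:ran-bern}, a good randomized algorithm
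bounds $b_{n+j-1}(F)$ by a quantity that decays like $1/j$, and \eqref{eq:det-bern} shows that such a bound is enough.

\subsection*{Remarks}
(1) \emph{The range.} Nothing like Theorem~\ref{thm:upper} holds if the deterministic algorithm has fewer than $n$
values. For the unit ball of $\ell_1^n$, viewed as a class of functions on $\{1,\dots,n\}$, we have
$e_n^{\ran}(S,F)=0$ and $e_{n-1}^{\dt}(S,F)\ge\frac12$.

(2) \emph{Other problems.} What we really bound is the radius of information. Hence the deterministic algorithm in
Theorem~\ref{thm:upper} can be chosen nonadaptive, and it may be asked to recover $f$ in the uniform norm, while the
randomized algorithm may use arbitrary linear measurements.

(3) \emph{The logarithms.} One deep result enters the proof, namely the comparison of log-concave and Gaussian
vectors due to Eldan and Lehec~\cite{EL14} and Bizeul and Klartag~\cite{BK25}, see Theorem~\ref{thm:gauss}. Without it,
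our arguments give \eqref{eq:main} with $(n/k)^2\log^2(en/k)$ in place of $\kappa_{n,k}^4$. So neither \eqref{eq:eps} nor the
existence of a polynomial bound without oversampling depends on it.

\subsection*{Organization}
Section~\ref{sec:prelim} fixes the notation and recalls the facts that we take from the literature. The inequalities
\eqref{eq:det-bern} and \eqref{eq:ran-bern} are proved in Sections~\ref{sec:det} and~\ref{sec:ran}, and
Theorem~\ref{thm:upper} is deduced at the end of Section~\ref{sec:ran}. The example for Theorem~\ref{thm:lower} is given in
Section~\ref{sec:example}. Section~\ref{sec:opt} treats the search for a maximizer, and Section~\ref{sec:open} lists what
remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Algorithms and errors}
We use the model of \cite[Section~2.1]{Kr26}. A deterministic algorithm $A$ with $n$ function values selects each
point $x_i\in D$ as a function of $f(x_1),\dots,f(x_{i-1})$, and its output $A(f)\in\R$ is a function of the $n$ observed
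values. A randomized algorithm is a family $(A^\omega)$ of such algorithms, indexed by a probability space. It is
required to be measurable in the following sense: for every finite-dimensional subspace spanned by elements of $F$, the
restrictions of the selected evaluation functionals to this subspace, as well as the output, are jointly measurable
functions of $\omega$ and the observed values. We put
\[
 e_n^{\dt}(S,F):=\inf_A\,\sup_{f\in F}\,\abs{S(f)-A(f)},\qquad
 e_n^{\ran}(S,F):=\inf_{(A^\omega)}\,\sup_{f\in F}\,\E\,\abs{S(f)-A^\omega(f)} .
\]
Algorithms with $n$ \emph{linear measurements}, on $F$ or on $\R^d$, are defined in the same way with arbitrary linear
functionals in place of point evaluations.

\subsection{The radius of information}
For $m\in\N_0$ let
\[
 \rho_m(F):=\inf_{x_1,\dots,x_m\in D}\ \sup\bigl\{\norm h_\infty\colon h\in F,\ h(x_1)=\dots=h(x_m)=0\bigr\}.
\]
This number is nonincreasing in $m$. For nonempty, convex and symmetric $F$ it equals the minimal error of deterministic
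uniform approximation from $m$ values, and
\begin{equation}\label{eq:radius}
 \tfrac12\,\rho_m(F)\le e_m^{\dt}(S,F)\le\rho_m(F),
\end{equation}
where nonadaptive algorithms suffice for the upper bound. This goes back to Wasilkowski~\cite{Wa84} and
Novak~\cite{No88}; see \cite[Proposition~2.2 and Remark~2.3]{Kr26}.

\subsection{Fibres of adaptive algorithms}
The following version of Fubini's theorem is proved in \cite[Section~4.1]{Kr26} by orthonormalizing the measurements
along each path of observed values.

\begin{lemma}\label{lem:fibres}
Let $A$ be a Borel measurable deterministic algorithm on $\R^d$ with $n<d$ linear measurements. There are affine subspaces
$W_y\subset\R^d$, $y\in\R^n$, of dimension $d-n$ such that $A$ is constant on each $W_y$ and
\[
 \int_{\R^d}h(x)\,dx=\int_{\R^n}\int_{W_y}h(x)\,dx\,dy
\]
for every Borel function $h\ge0$. The inner integral refers to the Lebesgue measure of $W_y$.
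\end{lemma}

\subsection{Singular values}
The singular values of a matrix $M$ are denoted by $s_1(M)\ge s_2(M)\ge\dots$, and the sequence is continued by zeros.
We write $\abs\cdot$ for the Euclidean norm. The following facts are standard, see \cite{Bh97}. First,
$s_{i+j-1}(M+M')\le s_i(M)+s_j(M')$. Second, $\prod_{i\le t}s_i(M)$ is the maximum of $\abs{\det(U^\top MV)}$ over all $U$
and $V$ with $t$ orthonormal columns, provided that $M$ has at least $t$ rows and columns. Third, $\sum_is_i(MM')$ is at
most the product of the Hilbert--Schmidt norms of $M$ and $M'$. Finally, for symmetric matrices $X,Y$ and smooth
$g\colon\R\to\R$, the derivative of $\lambda\mapsto\tr g(X+\lambda Y)$ at zero is $\tr(g'(X)Y)$.

\subsection{Gauges of log-concave vectors}
If a convex body $K\subset\R^d$ contains the origin in its interior, its gauge is
$\norm x_K:=\inf\{t>0\colon x\in tK\}$. We do not assume that $K$ is symmetric. A random vector is isotropic if it has
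mean zero and its covariance matrix is the identity.

\begin{theorem}[{see \cite[Theorem~1.2]{Bi26}}]\label{thm:gauss}
Let $d\ge2$, let $X$ be an isotropic log-concave random vector in $\R^d$, and let $Y$ be a standard Gaussian vector in
$\R^d$. Then every gauge satisfies
\[
 \frac{\E\norm Y_K}{C\sqrt{\log d}}\le\E\norm X_K\le C\sqrt{\log d}\;\E\norm Y_K .
\]
\end{theorem}

The upper bound is from \cite{EL14} and the lower bound from \cite{BK25}. Both originally contained a further parameter,
which is bounded by the work of Chen and Klartag and of Letwin, see \cite[Appendix~A]{Bi26}.

\section{Deterministic algorithms and Bernstein widths}\label{sec:det}

In view of \eqref{eq:radius}, the bound \eqref{eq:det-bern} is a consequence of the following proposition.

\begin{proposition}\label{prop:rho}
Let $F\subset B(D)$ be nonempty, convex and symmetric, and let $1\le k\le n$. Then
\[
 \rho_{n+k-1}(F)\le C\,\frac nk\,\log^2\Bigl(\frac{en}k\Bigr)\max_{k/4\le j\le n+1}j\,b_{n+j-1}(F).
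\]
\end{proposition}

Until the last step of the proof we assume that $F$ is bounded. By a \emph{kernel} we mean a bounded function
$G\colon D\times F\to\R$. Its rank is the dimension of the span of the functions $G(\cdot,f)$, $f\in F$. A \emph{design}
$\pi$ consists of finitely many points $x_i\in D$ with weights $w_i\ge0$ and finitely many functions $f_l\in F$ with
weights $\mu_l\ge0$, where $\sum_iw_i\le1$ and $\sum_l\mu_l\le1$. Repetitions are allowed. We put
\[
 G_\pi:=\bigl[\sqrt{w_i}\;G(x_i,f_l)\,\sqrt{\mu_l}\,\bigr]_{i,l}\qquad\text{and}\qquad
 \sigma_t(G):=\sup_\pi\,s_t(G_\pi).
\]
These numbers are finite and nonincreasing in $t$, and they satisfy
\begin{equation}\label{eq:additive}
 \sigma_{i+j-1}(G+G')\le\sigma_i(G)+\sigma_j(G').
\end{equation}
We are interested in the kernel $H(x,f):=f(x)$, for which
\begin{equation}\label{eq:sigma-b}
 \sigma_t(H)\le b_{t-1}(F)\qquad\text{for all }t\in\N.
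\end{equation}
This is a weighted form of \cite[Lemma~3.2(a)]{Kr26}. To see it, let $s:=s_t(H_\pi)>0$, let $z$ belong to the span of
the first $t$ right singular vectors of $H_\pi$, and put $g_z:=\sum_lz_l\sqrt{\mu_l}\,f_l$. Then
$\norm{g_z}_\infty\ge\abs{H_\pi z}\ge s\abs z$, so these functions form a space of dimension $t$. If
$\norm{g_z}_\infty\le s$, then $\sum_l\abs{z_l}\sqrt{\mu_l}\le\abs z\le1$ and hence $g_z\in F$.

The proof of Proposition~\ref{prop:rho} has three parts. We approximate $H$ by a kernel of rank $2n$, then we reduce the
rank below $n+k$, and finally we select the points. The first part is a determinant argument. For $t=1$ it is essentially the one in
\cite[Lemmas~3 and~4]{Ul26}; we add $t$ rows and columns at once.

\begin{lemma}\label{lem:finite}
For every $d\in\N$ there is a kernel $G$ of rank at most $d$ with
\[
 \sigma_t(H-G)\le4e\,\frac dt\,\sigma_{d+1}(H)\qquad\text{for }1\le t\le d.
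\]
\end{lemma}

\begin{proof}
If $H$ has rank at most $d$, we take $G=H$. Otherwise $\Delta:=\sup_\pi\prod_{i\le d}s_i(H_\pi)$ is positive and finite.
Choose a design $\pi$ and matrices $U,V$ with $d$ orthonormal columns such that $M:=U^\top H_\pi V$ satisfies
$\abs{\det M}\ge\Delta/2$. Define
\[
 u(x):=V^\top\bigl(\sqrt{\mu_l}\,f_l(x)\bigr)_l,\qquad v(f):=U^\top\bigl(\sqrt{w_i}\,f(x_i)\bigr)_i,\qquad
 G(x,f):=u(x)^\top M^{-1}v(f).
\]
Let $\pi'$ be a second design, with data $x_i',w_i',f_l',\mu_l'$. We may assume that it has at least $t$ points and $t$
functions. Then $G_{\pi'}=XM^{-1}Y$, where $X$ has the rows $\sqrt{w_i'}\,u(x_i')^\top$ and $Y$ has the columns
$\sqrt{\mu_l'}\,v(f_l')$. Put $\lambda:=t/(d+t)$, and let $\pi''$ be the union of $\pi$ and $\pi'$, with their weights
multiplied by $1-\lambda$ and $\lambda$, respectively. For $U',V'$ with $t$ orthonormal columns,
\[
 \diag(U,U')^\top H_{\pi''}\diag(V,V')=
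 \begin{pmatrix}(1-\lambda)\,M&\sqrt{\lambda(1-\lambda)}\;YV'\\[2pt]
 \sqrt{\lambda(1-\lambda)}\;{U'}^\top X&\lambda\,{U'}^\top H_{\pi'}V'\end{pmatrix}.
\]
By Schur's formula, this matrix has the determinant
\[
 (1-\lambda)^d\,\lambda^t\,\det M\;\det\bigl({U'}^\top(H-G)_{\pi'}V'\bigr).
\]
Its absolute value is at most $\prod_{i\le d+t}s_i(H_{\pi''})\le\Delta\,\sigma_{d+1}(H)^t$. We maximize over $U'$ and
$V'$ and use $(1-\lambda)^d\ge e^{-t}$ and $\lambda\ge t/(2d)$. This gives
$s_t((H-G)_{\pi'})^t\le2\,(2ed/t)^t\,\sigma_{d+1}(H)^t$, which implies the claim.
\end{proof}

The next lemma is the main step. It does not prescribe the rank of the approximation. Instead, it guarantees that the
error is proportional to the number $r$ of dimensions that are left unused. The proof uses the optimality conditions of an
extremal design, in the spirit of Kiefer and Wolfowitz~\cite{KW60} and of the description of the factorization norm
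$\gamma_2$ by weighted trace norms, see \cite{LSS08}. The exponential factor in the objective is modelled on the analysis of
the continuous greedy method~\cite{CCPV11}.

\begin{lemma}\label{lem:reduce}
Let $G$ be a kernel of finite rank, let $1\le q\le N$ be integers, and let $T>0$ satisfy $\sum_{i>N-q}\sigma_i(G)\le T$.
Then there are an integer $r$ with $q/2\le r\le N$ and a kernel $L$ of rank at most $N-r$ such that
\[
 \sigma_i(G-L)\le\frac ri\cdot\frac{8T}q\,\log\frac{3N}q\qquad\text{for all }i\in\N.
\]
\end{lemma}

\begin{proof}
For $G=0$ we take $L=0$ and $r=N$. Otherwise let $d$ be the rank of $G$ and write $G(x,f)=\ip{u(x)}{v(f)}$ with
$u(x),v(f)\in\R^d$. Both families of vectors span $\R^d$. Since $G$ is bounded, both are therefore bounded.

\smallskip
\emph{Step 1: an extremal problem.} Let $\mathcal P$ be the closed convex hull of the zero matrix and the matrices
$u(x)u(x)^\top$, $x\in D$, and define $\mathcal Q$ in the same way with the vectors $v(f)$. These sets are compact, and
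they contain positive definite matrices $P_0$ and $Q_0$. For positive semidefinite $P$ and $Q$ let
$s_i(P,Q):=s_i(P^{1/2}Q^{1/2})$. The squares of these numbers are the eigenvalues of $PQ$. Every design satisfies
\[
 s_i(G_\pi)=s_i\Bigl(\sum_mw_m\,u(x_m)u(x_m)^\top,\ \sum_l\mu_l\,v(f_l)v(f_l)^\top\Bigr).
\]
By continuity and homogeneity, $s_i(P,Q)\le2\sigma_i(G)$ for $P\in2\mathcal P$ and $Q\in2\mathcal Q$. We put
\[
 \tau:=\frac{4T}q,\qquad\beta:=\log\frac{3N}q,\qquad\Phi(P,Q):=N\tau-\sum_i\min\{s_i(P,Q),\tau\}.
\]
On $2\mathcal P\times2\mathcal Q$ the sum is at most $(N-q)\tau+2T$, and hence $q\tau/2\le\Phi\le N\tau$ there. Let
$(t,P,Q)$ be a minimizer of $e^{\beta t}\,\Phi(P,Q)$ on the compact set of all triples with
\[
 0\le t\le1,\qquad P\in P_0+t\,\mathcal P\subset2\mathcal P,\qquad Q\in Q_0+t\,\mathcal Q\subset2\mathcal Q.
\]
The objective is at most $N\tau$ for $t=0$ and at least $\frac32N\tau$ for $t=1$. So the minimizer has $t<1$.

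\smallskip
\emph{Step 2: a choice of coordinates.} The matrices $P$ and $Q$ are positive definite. Let $s_i:=s_i(P,Q)$ and
$\Sigma:=\diag(s_1,\dots,s_d)$. Write $Q^{1/2}PQ^{1/2}=O\Sigma^2O^\top$ with an orthogonal matrix $O$, and put
$J:=\Sigma^{-1/2}O^\top Q^{1/2}$. Then $JPJ^\top=J^{-\top}QJ^{-1}=\Sigma$. We replace $u$ by $Ju$ and $v$ by $J^{-\top}v$ and
transform all matrices accordingly. This changes neither $G$ nor any of the numbers $s_i(\cdot,\cdot)$, so we may assume
$P=Q=\Sigma$. Let $j$ be the number of indices with $s_i\ge\tau$, and let $r:=N-j$. Then
\[
 q\tau/2\le\Phi(P,Q)\le r\tau ,
\]
and in particular $q/2\le r\le N$.

\smallskip
\emph{Step 3: the optimality conditions.} Fix $x\in D$ and write $u=u(x)$. For $0\le\lambda\le1-t$ the triple
$(t+\lambda,P+\lambda uu^\top,Q)$ is admissible, because $\mathcal P$ and $\mathcal Q$ are convex and contain zero. Hence
\begin{equation}\label{eq:optimal}
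 \Phi(P+\lambda uu^\top,Q)\ge e^{-\beta\lambda}\,\Phi(P,Q).
\end{equation}
The numbers $s_i(P+\lambda uu^\top,Q)^2$ are the eigenvalues of
$X_\lambda:=\Sigma^2+\lambda\,\Sigma^{1/2}uu^\top\Sigma^{1/2}$. They are continuous and nondecreasing in $\lambda$. Choose a
smooth function $g$ that equals $\tau$ on $[\tau^2,\infty)$ and agrees with the square root in a neighbourhood of the points
$s_{j+1}^2,\dots,s_d^2\in(0,\tau^2)$. For small $\lambda\ge0$, the left-hand side of \eqref{eq:optimal} is
$N\tau-\tr g(X_\lambda)$. Its derivative at zero is
\[
 -\sum_{i\le d}g'(s_i^2)\,s_i\,u_i^2=-\frac12\sum_{i>j}u_i^2 .
\]
Both sides of \eqref{eq:optimal} agree at $\lambda=0$, and comparing their derivatives gives
$\sum_{i>j}u_i(x)^2\le2\beta r\tau$ for all $x\in D$. By symmetry, also $\sum_{i>j}v_i(f)^2\le2\beta r\tau$ for all $f\in F$.

\smallskip
\emph{Conclusion.} Let $L(x,f):=\sum_{i\le j}u_i(x)v_i(f)$. For every design, $(G-L)_\pi$ is the product of two matrices
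whose squared Hilbert--Schmidt norms are at most $2\beta r\tau$. So its singular values add up to at most $2\beta r\tau$,
and the $i$-th one is at most $2\beta r\tau/i$.
\end{proof}

The last lemma turns the $r$ unused dimensions into sampling points. It combines two classical devices, points of maximal
determinant as in \cite[Proposition~1.2.5]{No88} and a triangular matrix of function values as in
\cite[Lemma~5.14]{KU26}. For unit balls of reproducing kernel Hilbert spaces, a related bound with a sharp dependence on the
oversampling is due to Neumayer and T.~Ullrich~\cite{NU26}.

\begin{lemma}\label{lem:points}
Let $1\le r\le N$ and let $L$ be a kernel of rank at most $N-r$. Then
\[
 \rho_{N-1}(F)\le4N\,\Bigl(\prod_{i\le r}\sigma_i(H-L)\Bigr)^{1/r}.
\]
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_m$ be a basis of the span of the functions $L(\cdot,f)$, so that $m+r\le N$. Let $\Gamma\in(0,\infty)$ be
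the supremum of $\abs{\det[g_l(x_i)]_{i,l\le m}}$ over all choices of $m$ points, with $\Gamma=1$ for $m=0$. Fix
$x_1,\dots,x_m$ for which this determinant is at least $\Gamma/2$ in absolute value.

Let $0<\rho<\rho_{N-1}(F)$. For $l=1,\dots,r$ we can successively choose $h_l\in F$ and $x_{m+l}\in D$ such that $h_l$
vanishes at $x_1,\dots,x_{m+l-1}$ and $\abs{h_l(x_{m+l})}\ge\rho$. Consider the following matrices with $m+r$ rows:
\[
 V:=[g_l(x_i)]_{i,l},\qquad Y:=[h_l(x_i)]_{i,l},\qquad E:=[(H-L)(x_i,h_l)]_{i,l}.
\]
The square matrix $(V,Y)$ is block triangular, and the columns of $Y-E$ are linear combinations of the columns of $V$.
With Fischer's inequality we obtain
\[
 \tfrac12\,\Gamma\rho^r\le\abs{\det(V,Y)}=\abs{\det(V,E)}\le\det(V^\top V)^{1/2}\,\prod_{i\le r}s_i(E).
\]
By the Cauchy--Binet formula, $\det(V^\top V)\le\binom{m+r}r\Gamma^2\le(eN/r)^r\,\Gamma^2$. The design that gives the
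weight $1/N$ to each $x_i$ and the weight $1/r$ to each $h_l$ shows that $s_i(E)\le\sqrt{Nr}\,\sigma_i(H-L)$. Hence
$\rho^r\le2\,(\sqrt e\,N)^r\prod_{i\le r}\sigma_i(H-L)$, and $2\sqrt e\le4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rho}]
Let $F$ be bounded, let $\Theta$ be any number larger than the maximum in the proposition, and put $N:=n+k\le2n$ and
$\gamma:=\log(en/k)\ge1$. By \eqref{eq:sigma-b},
\[
 \sigma_{n+j}(H)\le\Theta/j\qquad\text{for }k/4\le j\le n+1 .
\]
In particular $\sigma_{2n+1}(H)\le\Theta/n$. So Lemma~\ref{lem:finite} provides a kernel $G$ of rank at most $2n$ with
\begin{equation}\label{eq:HG}
 \sigma_t(H-G)\le22\,\Theta/t\qquad\text{for }1\le t\le2n .
\end{equation}
For $k/2<i\le n$ and $j:=\lceil i/2\rceil$, the inequality \eqref{eq:additive} gives
\[
 \sigma_{n+i}(G)\le\sigma_{n+j}(H)+\sigma_j(H-G)\le46\,\Theta/i,
\]
and $\sigma_{n+i}(G)=0$ for $i>n$. With $q:=\lceil k/2\rceil$ we have $N-q=n+\lfloor k/2\rfloor$ and therefore
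\[
 \sum_{i>N-q}\sigma_i(G)\le46\,\Theta\,\bigl(1+\log(2n/k)\bigr)\le92\,\gamma\,\Theta .
\]
Moreover, $\log(3N/q)\le\log(12n/k)\le3\gamma$. By Lemma~\ref{lem:reduce} there are an integer $r\in[k/4,N]$ and a kernel
$L$ of rank at most $N-r$ with $\sigma_i(G-L)\le C\,(r/i)\,\gamma^2\Theta/k$ for all $i$. Since $r\ge k/4$, the right-hand side of
\eqref{eq:HG} obeys a bound of the same form. Thus, for $i\le r$,
\[
 \sigma_i(H-L)\le\sigma_{\lceil i/2\rceil}(H-G)+\sigma_{\lceil i/2\rceil}(G-L)\le C\,\frac ri\cdot\frac{\gamma^2\,\Theta}k .
\]
Lemma~\ref{lem:points} and $r^r/r!\le e^r$ now yield $\rho_{N-1}(F)\le C\,(n/k)\,\gamma^2\,\Theta$, as claimed.

If $F$ is unbounded, we apply this to $F_R:=\{f\in F\colon\norm f_\infty\le R\}$. Its Bernstein widths are at most those
of $F$, and $\rho_m(F_R)=\min\{\rho_m(F),R\}$ because $F$ is star-shaped with respect to zero. It remains to let
$R\to\infty$.
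\end{proof}

\begin{remark}
Up to the logarithm, Proposition~\ref{prop:rho} is sharp for every $k$. For the unit ball of $\ell_1^{n+k}$ we have
$\rho_{n+k-1}(F)=1$, while $b_{n+j-1}(F)$ equals $1/(n+j)$ for $j\le k$ and vanishes for $j>k$, see
\cite[Remark~3.3]{Kr26}.
\end{remark}

\section{Randomized algorithms and Bernstein widths}\label{sec:ran}

We turn to \eqref{eq:ran-bern}. We follow Bakhvalov's approach~\cite{Ba59} and average the error over a probability
measure on a ball in $F$. As in \cite[Section~4]{Kr26}, the lower bound comes from the growth of volume within the fibres of the
algorithm. In contrast to that paper, we work with the one-sided functional $S$ instead of the norm, and the fibres may
be as small as lines.

The idea is the following. We weight the inputs by $e^{-\phi}$, where $\phi$ is the target functional minus a linear
functional, and we dilate every fibre slightly about its barycentre. This increases the volume. If the algorithm is
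accurate, it hardly changes $\phi$ on average. So the mass of a ball must grow like a power of its radius. For a suitable
linear functional, however, a ball of radius not much larger than the dimension already carries too much of the total mass.

\subsection{Dilating the fibres}

\begin{lemma}\label{lem:growth}
Let $d=n+j$ with $n,j\in\N$, let $p$ be a norm on $\R^d$, and let $B_R:=\{x\colon p(x)\le R\}$. Let
$s,\ell\colon\R^d\to\R$ be $1$-Lipschitz with respect to $p$, where $\ell$ is linear, and put
\[
 \phi:=s-\ell\qquad\text{and}\qquad Z(R):=\int_{B_R}e^{-\phi(x)}\,dx .
\]
Let $R\ge j$, and suppose that a randomized algorithm with $n$ linear measurements satisfies
$\E\abs{s(x)-A^\omega(x)}\le\delta$ for all $x\in B_{R+1/2}$. Then
\[
 \Bigl(1+\frac1{2R}\Bigr)^{j/2}Z(R)\le(1+5\delta)\,Z\bigl(R+\tfrac12\bigr).
\]
\end{lemma}

\begin{proof}
Put $R':=R+\frac12$ and $\eta:=1/(4R)$. For an affine subspace $W$ of dimension $j$ and a number $a\in\R$ let
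\[
 z:=\int_{W\cap B_R}e^{-\phi},\qquad z':=\int_{W\cap B_{R'}}e^{-\phi},\qquad I:=\int_{W\cap B_{R'}}\abs{s-a}\,e^{-\phi}.
\]
We claim that
\begin{equation}\label{eq:one-fibre}
 (1+\eta)^j\,z\le z'+5I .
\end{equation}
We may assume $z>0$. Let $x_0\in W\cap B_R$ be the barycentre of the density $e^{-\phi}/z$ on $W\cap B_R$, and let
$x^+:=x+\eta\,(x-x_0)$. The mapping $x\mapsto x^+$ is a bijection of $W$ with Jacobian $(1+\eta)^j$. For $x\in W\cap B_R$ we
have $p(x^+-x)\le\frac12$, and hence $x^+\in B_{R'}$ and $\abs{\phi(x^+)-\phi(x)}\le1$.

In the following lines all integrals are taken over $W\cap B_R$. A change of variables and the inequality
$e^{-t}\ge1-t$ give
\[
 z'\ge(1+\eta)^j\int e^{-\phi(x^+)}\,dx\ge(1+\eta)^j\Bigl(z-\int\bigl(\phi(x^+)-\phi(x)\bigr)\,e^{-\phi(x)}\,dx\Bigr).
\]
By the choice of $x_0$, the function $\ell(x^+)-\ell(x)=\eta\,\ell(x-x_0)$ has integral zero against $e^{-\phi}$. Therefore
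\begin{align*}
 \int\bigl(\phi(x^+)-\phi(x)\bigr)\,e^{-\phi(x)}\,dx&=\int\bigl(s(x^+)-s(x)\bigr)\,e^{-\phi(x)}\,dx\\
 &\le e\int\abs{s(x^+)-a}\,e^{-\phi(x^+)}\,dx+\int\abs{s(x)-a}\,e^{-\phi(x)}\,dx\\
 &\le\bigl(e\,(1+\eta)^{-j}+1\bigr)\,I .
\end{align*}
Since $R\ge j$, we have $e+(1+\eta)^j\le e+e^{1/4}\le5$, and \eqref{eq:one-fibre} follows.

Now fix $\omega$. We apply \eqref{eq:one-fibre} to each fibre $W_y$ of $A^\omega$, with $a$ equal to the output on this
fibre, and integrate over $y$. By Lemma~\ref{lem:fibres},
\[
 (1+\eta)^j\,Z(R)\le Z(R')+5\int_{B_{R'}}\abs{s(x)-A^\omega(x)}\,e^{-\phi(x)}\,dx .
\]
By Tonelli's theorem, the expectation of the last integral is at most $\delta\,Z(R')$. Finally,
$(1+\eta)^2\ge1+1/(2R)$.
\end{proof}

\subsection{Estimating a sublinear functional}
To control the mass of the balls $B_R$ we need to know that a centred convex body is not too far from being symmetric, in the
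sense of volume. The first half of the following proof is the argument of Milman and Pajor~\cite{MP00}. The second half is a
partial containment estimate of the kind obtained in \cite[Theorem~1.3]{BK25}.

\begin{lemma}\label{lem:symmetry}
There is an absolute constant $C_1\ge1$ with the following property. If $d\ge2$ and $U$ is uniformly distributed on a convex
body $K\subset\R^d$ with barycentre zero, then
\[
 \P\bigl(\norm{-U}_K\le C_1\,\kappa_{d,j}\bigr)\ge e^{-j}\qquad\text{for }1\le j\le d .
\]
\end{lemma}

\begin{proof}
Let $\lambda:=d/j$ and let $U'$ be an independent copy of $U$. The vector $U+\lambda U'$ has mean zero and the log-concave
density
\[
 g(x)=\frac{\vol\bigl(K\cap(x-\lambda K)\bigr)}{\lambda^d\,\vol(K)^2},
\]
which is supported on $(1+\lambda)K$. Two applications of Jensen's inequality give
\[
 \log g(0)\ge\int g\log g\ge-\log\vol\bigl((1+\lambda)K\bigr).
\]
This means that $\P(\norm{-U}_K\le\lambda)\ge(1+1/\lambda)^{-d}\ge e^{-j}$, which settles the case $\kappa_{d,j}=d/j$.

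For the other case we may assume, after a linear transformation, that $U$ is isotropic. Theorem~\ref{thm:gauss}, applied to
$-U$ and to $U$, gives
\[
 \E\norm{-U}_K\le C\log(d)\;\E\norm U_K\le C\log d .
\]
By Markov's inequality, $\norm{-U}_K\le2C\log d$ with probability at least $\frac12\ge e^{-j}$.
\end{proof}

\begin{proposition}\label{prop:sublinear}
Let $d=n+j$ with $n,j\in\N$. Let $s\colon\R^d\to[0,\infty)$ be convex and positively homogeneous, and assume that
$p(x):=\max\{s(x),s(-x)\}$ is a norm. Then every randomized algorithm with $n$ linear measurements satisfies
\[
 \sup_{p(x)\le1}\E\,\abs{s(x)-A^\omega(x)}\ge\frac{c\,j}{d^2\,\kappa_{d,j}^2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the weight.} The function $s$ is the support function of a compact convex set $T\subset\R^d$. Since
$s(x)+s(-x)\ge p(x)>0$ for $x\ne0$, this set lies in no hyperplane and is a convex body. Let $t_0$ be its Santal\'o point.
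It is an interior point of $T$, and the polar body $K:=(T-t_0)^\circ$ has barycentre zero, see \cite[Section~10.5]{Sch14}.
We put $\ell:=\ip{t_0}\cdot$. Then $\phi=s-\ell$ is the gauge of $K$. Both $s$ and $\ell$ are $1$-Lipschitz with respect to
$p$, because they are subadditive and $\ell\le s\le p$.

\smallskip
\emph{Step 2: a ball of large mass.} Let $U$ be uniformly distributed on $K$, and let $\Gamma$ be independent of $U$ with
density $t^de^{-t}/d!$ on $(0,\infty)$. Then $X:=\Gamma U$ has a density proportional to
$\int_{\phi(x)}^\infty e^{-t}\,dt=e^{-\phi(x)}$, and
\[
 p(X)\le s(X)+s(-X)=\phi(X)+\phi(-X)\le\Gamma\,\bigl(1+\norm{-U}_K\bigr).
\]
Put $R_0:=\lceil2(d+1)(1+C_1\kappa_{d,j})\rceil\ge j$. Since $\E\,\Gamma=d+1$, Markov's inequality and
Lemma~\ref{lem:symmetry} show that $\P(p(X)\le R_0)\ge\frac12e^{-j}\ge e^{-2j}$. In the notation of Lemma~\ref{lem:growth},
this implies
\begin{equation}\label{eq:mass}
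 Z(R)\le e^{2j}\,Z(R_0)\qquad\text{for all }R>0 .
\end{equation}

\smallskip
\emph{Step 3: iteration.} Let $\eps$ be the supremum in the proposition, which we may assume to be finite, and let
$R_1:=404\,R_0\ge e^6R_0$. The algorithm $x\mapsto R_1A^\omega(x/R_1)$ has an error of at most $\delta:=\eps R_1$ on
$B_{R_1}$. We apply Lemma~\ref{lem:growth} for $R=R_0,R_0+\frac12,\dots,R_1-\frac12$. These are fewer than $2R_1$ values,
and the product of the factors $1+1/(2R)$ is $R_1/R_0$. Together with \eqref{eq:mass} we get
\[
 e^{3j}\,Z(R_0)\le(R_1/R_0)^{j/2}\,Z(R_0)\le e^{10\,\delta R_1}\,Z(R_1)\le e^{10\,\eps R_1^2+2j}\,Z(R_0).
\]
Hence $\eps\ge j/(10R_1^2)$, and $R_1\le C\,d\,\kappa_{d,j}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bernstein} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
Only \eqref{eq:ran-bern} remains to be shown. Let $d:=n+j$ and $0<\lambda<b_{d-1}(F)$. Then there is an injective linear
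mapping $x\mapsto f_x$ from $\R^d$ to $B(D)$ such that $f_x\in F$ whenever $\norm{f_x}_\infty\le\lambda$. The function
\[
 s(x):=\lambda^{-1}\max\{S(f_x),0\}
\]
satisfies the assumptions of Proposition~\ref{prop:sublinear}, with $p(x)=\norm{f_x}_\infty/\lambda$. Let $(A^\omega)$ be a
randomized algorithm for $S$ on $F$ with $n$ linear measurements and error $\eps$. Then
$x\mapsto\lambda^{-1}\max\{A^\omega(f_x),0\}$ is a randomized algorithm with $n$ linear measurements on $\R^d$, and it
approximates $s$ on the unit ball of $p$ with an error of at most $\eps/\lambda$. Thus
$\eps\ge c\,j\lambda/(d\,\kappa_{d,j})^2$, and we let $\lambda$ tend to $b_{d-1}(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $k/4\le j\le n+1$ we have $n+j\le3n$ and $\kappa_{n+j,j}\le12\,\kappa_{n,k}$. So \eqref{eq:ran-bern} gives
$j\,b_{n+j-1}(F)\le C\,n^2\kappa_{n,k}^2\,e_n^{\ran}(S,F)$ for these $j$. Since $\log(en/k)\le\kappa_{n,k}$,
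Proposition~\ref{prop:rho} yields
\begin{equation}\label{eq:rho-ran}
 \rho_{n+k-1}(F)\le C\,\frac{n^3}k\,\kappa_{n,k}^4\;e_n^{\ran}(S,F).
\end{equation}
With \eqref{eq:radius} this proves \eqref{eq:main}. The bounds \eqref{eq:none} and \eqref{eq:eps} follow by taking $k=1$
and $k=\lceil\eps n\rceil$.
\end{proof}

\section{A class with a gain of order \texorpdfstring{$n^{7/3}$}{n\textasciicircum(7/3)}}\label{sec:example}

The example for Theorem~\ref{thm:lower} is built on the problem of finding the largest coordinate of a vector $\xi\in\R^M$
with $\norm\xi_1\le1$ from $M-1$ queries. Omitting a random coordinate gives an error of order $1/M$. One can do much better
if differences of coordinates may be queried as well. We first describe this procedure. Then we construct a class in
which the differences are available to randomized algorithms only.

\subsection{Saving one query}
Two differences determine three coordinates up to a common shift. We search for a triple whose differences indicate that
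little is lost if this shift is never measured. For large $M$ put
\[
 \nu:=\lceil M^{2/3}\rceil,\qquad\gamma:=\frac8M,\qquad\alpha:=\frac\gamma\nu .
\]
A set $\{a,b,c\}$ of three indices, labelled such that $\xi_a\ge\xi_b\ge\xi_c$, is called \emph{good} if
\[
 \xi_a-\xi_b\le\alpha\qquad\text{and}\qquad\xi_a-\xi_c\le\gamma .
\]

\begin{lemma}\label{lem:triples}
Let $M$ be larger than a suitable absolute constant, let $\norm\xi_1\le1$, and let $R\subset\{1,\dots,M\}$ have at least $M/2$
elements. Let $\mathcal G$ be the set of good triples in $R$, and put
$\loss(\theta):=\max_{a\in R}\xi_a-\max_{a\in R\setminus\theta}\xi_a$ for $\theta\in\mathcal G$. Then
\[
 \abs{\mathcal G}\ge c\,M^{7/3}\qquad\text{and}\qquad
 \frac1{\abs{\mathcal G}}\sum_{\theta\in\mathcal G}\loss(\theta)\le C\,M^{-7/3}.
\]
\end{lemma}

\begin{proof}
\emph{The number of good triples.} At most $M/4$ coordinates exceed $4/M$ in absolute value. So, with
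$m:=\lfloor M/8\rfloor$, we find $2m$ indices in $R$ whose coordinates lie in $[-4/M,4/M]$. We sort them by their
coordinates and split them into an upper and a lower half, and we divide $[-4/M,4/M]$ into $\nu$ intervals of length
$\alpha$. By convexity, the upper half contains at least $\frac12(m^2/\nu-m)\ge m^2/(4\nu)$ pairs whose coordinates lie in
the same interval; here we use that $m\ge2\nu$ for large $M$. Each such pair forms a good triple with each index of the
lower half. Hence $g:=\abs{\mathcal G}\ge m^3/(4\nu)\ge c\,M^{7/3}$.

\smallskip
\emph{Good triples that contain the maximum.} Enumerate $R$ as $a_1,a_2,\dots$ with
$\xi_{a_1}\ge\xi_{a_2}\ge\dots$, and let $g_1$ be the number of triples in $\mathcal G$ that contain $a_1$. We claim that
\begin{equation}\label{eq:switch}
 g_1/g\le\sqrt{6M/g}.
\end{equation}
Let $Q$ be the set of all $a\in R\setminus\{a_1\}$ with $\xi_a\ge\xi_{a_1}-\alpha$, and let $q:=\abs Q$. A good triple that
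contains $a_1$ also contains an element of $Q$, so that $g_1\le qM$. For $q\le3$ this gives
$g_1/g\le\min\{1,3M/g\}$ and hence \eqref{eq:switch}.

Let $q\ge4$, and let $\theta\in\mathcal G$ contain $a_1$. If we replace $a_1$ by an element of $Q\setminus\theta$, we obtain a
good triple again. Indeed, its two largest coordinates lie in $[\xi_{a_1}-\alpha,\xi_{a_1}]$, and all three lie in
$[\xi_{a_1}-\gamma,\xi_{a_1}]$. There are at least $q-2\ge q/2$ replacements for each $\theta$, and every triple is obtained
at most three times. Therefore $g_1/g\le6/q$. Multiplying this by $g_1/g\le qM/g$ proves \eqref{eq:switch}.

\smallskip
\emph{The loss.} A triple without $a_1$ has loss zero. A good triple that contains $a_1$ but not $a_2$ has the loss
$\xi_{a_1}-\xi_{a_2}\le\alpha$. There are at most $M$ good triples that contain $a_1$ and $a_2$ but not $a_3$, and each has
the loss $\xi_{a_1}-\xi_{a_3}\le\gamma$. The only remaining triple is $\{a_1,a_2,a_3\}$, whose loss is at most
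$\norm\xi_1\le1$. Altogether, the average loss is at most
\[
 \alpha\,\sqrt{\frac{6M}g}+\frac{\gamma M+1}g\le8M^{-5/3}\cdot C\,M^{-2/3}+C\,M^{-7/3}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:procedure}
For every $M\ge2$ there is a randomized procedure with the following property. Given $\xi\in\R^M$ with
$\norm\xi_1\le1$, it queries $M-1$ numbers of the form $\xi_a$ or $\xi_a-\xi_b$ and returns an index $\hat a$ together with the
value $\xi_{\hat a}$, and
\[
 \E\bigl(\max_a\xi_a-\xi_{\hat a}\bigr)\le C\,M^{-7/3}.
\]
\end{proposition}

\begin{proof}
The difference $\max_a\xi_a-\xi_{\hat a}$ never exceeds one. So for bounded $M$ it suffices to query any $M-1$ coordinates.
For large $M$ we start with $R=\{1,\dots,M\}$ and perform at most $\lfloor M/6\rfloor$ rounds of the following kind.
\begin{enumerate}
\item Draw a triple $\theta\subset R$ uniformly at random and query two of its differences. They tell us whether $\theta$ is
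good.
\item If $\theta$ is good, query all coordinates in $R\setminus\theta$ and stop.
\item Otherwise query one coordinate in $\theta$, which reveals all three, and remove $\theta$ from $R$.
\end{enumerate}
If no round produces a good triple, we query all coordinates in $R$ except one. In every case we have made $M-1$ queries,
and we return the index and the value of the largest known coordinate.

At the beginning of each round we have $\abs R\ge M/2$, and all coordinates outside $R$ are known. Conditionally on the
previous rounds and on the event that the procedure stops in the present round, $\theta$ is uniformly distributed on the good
triples in $R$, and the error is at most $\loss(\theta)$. By Lemma~\ref{lem:triples}, its conditional expectation is at most
$C\,M^{-7/3}$. By the same lemma, each round produces a good triple with conditional probability at least $c\,M^{-2/3}$. So
the probability that all rounds fail is at most $\exp(-c\,M^{1/3})\le C\,M^{-7/3}$.
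\end{proof}

\subsection{The class}
We hide the differences from deterministic algorithms by allowing each function to be altered at finitely many points. A
random query avoids these points almost surely; compare the example in \cite[Section~1, Remark~(5)]{Kr26}. The differences are
scaled down, so that the alterations have almost no effect on the supremum.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N:=n+k$ and $\delta:=N^{-3}$. Let $D$ be the disjoint union of $D_0:=\{1,\dots,N\}$ and $D_1:=D_0\times D_0\times[0,1]$.
The class $F$ consists of all functions $f$ of the form
\[
 f(a)=\xi_a\quad\text{on }D_0,\qquad f(a,b,t)=\delta\,\bigl(\xi_a-\xi_b+\zeta(a,b,t)\bigr)\quad\text{on }D_1,
\]
where $\xi\in\R^N$ satisfies $\norm\xi_1\le1$ and $\zeta\colon D_1\to[-1,1]$ has finite support. It is bounded, convex and
symmetric.

\smallskip
\emph{Deterministic algorithms.} Any $N-1$ points of $D$ miss some $a_0\in D_0$. Let $\xi$ be the unit vector with index
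$a_0$. Put $\zeta(a,b,t):=\xi_b-\xi_a$ at those of the given points that belong to $D_1$, and $\zeta:=0$ elsewhere. The
resulting function lies in $F$, vanishes at all given points, and has norm one. Hence $\rho_{N-1}(F)\ge1$, and
$e_{N-1}^{\dt}(S,F)\ge\frac12$ by \eqref{eq:radius}.

\smallskip
\emph{Randomized algorithms.} Draw $t\in[0,1]$ uniformly. For each fixed $f\in F$, almost surely
$f(a,b,t)=\delta\,(\xi_a-\xi_b)$ for all $a$ and $b$. So every coordinate and every difference costs one function value.
We split $D_0$ into $k$ blocks, each of size at least $\lfloor N/k\rfloor\ge\max\{2,n/k\}$, and run the procedure of
Proposition~\ref{prop:procedure} on every block. This takes $N-k=n$ function values. Let $\xi_{\hat a}$ be the largest of
the $k$ returned values. Looking at a block that contains a largest coordinate, we see that
$\E(\max_a\xi_a-\xi_{\hat a})\le C\,(k/n)^{7/3}$.

The output is $\max\{\xi_{\hat a},0\}$. Almost surely, this is the value of $f$ at $\hat a$ or at $(1,1,t)$, so it is at most $S(f)$.
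Since $f\le2\delta$ on $D_1$, we also have $S(f)\le\max\{\max_a\xi_a,0\}+2\delta$. Thus the expected error is at most
$C\,(k/n)^{7/3}+2\delta$, and $\delta\le(k/n)^{7/3}$. The algorithm is measurable, because all functions in the span of $F$ are Borel
functions of $t$, the other random choices come from finite sets, and all decisions are made by comparisons.
\end{proof}

\section{Finding a maximizer}\label{sec:opt}

In the problem $\OPT$ an algorithm returns a point $\hat x\in D$, and its error is $S(f)-f(\hat x)$. The minimal errors
$e_n^{\dt}(\OPT,F)$ and $e_n^{\ran}(\OPT,F)$ are defined as before, see \cite[Section~6]{Kr26}. By
\cite[Proposition~6.1]{Kr26}, every nonempty, convex and symmetric class satisfies
\begin{equation}\label{eq:opt}
\begin{gathered}
 \tfrac12\,\rho_m(F)\le e_m^{\dt}(\OPT,F)\le2\,\rho_m(F),\\
 e_{m+1}^{\ran}(S,F)\le e_m^{\ran}(\OPT,F)\le2\,\rho_m(F).
\end{gathered}
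\end{equation}
This allows us to remove the oversampling factor from \cite[Corollary~6.2 and Theorem~6.5(a)]{Kr26} as well.

\begin{corollary}
Let $F\subset B(D)$ be nonempty, convex and symmetric. Then, for all $1\le k\le n$,
\begin{align*}
 e_{n+k}^{\dt}(\OPT,F)&\le C\,\frac{n^3}k\,\kappa_{n,k}^4\;e_n^{\ran}(\OPT,F),\\
 e_{n+k-1}^{\ran}(\OPT,F)&\le C\,\frac{n^3}k\,\kappa_{n,k}^4\;e_n^{\ran}(S,F).
\end{align*}
Moreover, for every $n\ge2$ there is a class of this kind with $e_{n+1}^{\dt}(\OPT,F)\ge\frac12$ and
$e_n^{\ran}(\OPT,F)\le C\,n^{-7/3}$.
\end{corollary}

\begin{proof}
The two upper bounds follow from \eqref{eq:opt} and \eqref{eq:rho-ran}, where the latter is used with $n+1$ in place of
$n$ for the first bound. For the last statement take the class of Section~\ref{sec:example} with $k=2$. It has
$\rho_{n+1}(F)\ge1$. The randomized algorithm described there may return the point $\hat a$ if $\xi_{\hat a}>0$ and the
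point $(1,1,t)$ otherwise, and this does not change its error.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{problem}
Determine the exponent of the largest possible ratio $e_n^{\dt}(S,F)/e_n^{\ran}(S,F)$. The gap between $7/3$ and $3$ is
mirrored in \eqref{eq:ran-bern}. For $j=1$ this inequality gives $e_n^{\ran}(S,F)\ge c\,(n\log(en))^{-2}\,b_n(F)$. The class
of Section~\ref{sec:example} with $k=1$ has $b_n(F)\ge1/(n+1)$, as the functions with $\zeta=0$ show, and hence
$e_n^{\ran}(S,F)\le C\,n^{-4/3}\,b_n(F)$.
\end{problem}

\begin{problem}
Does \eqref{eq:main} hold without the factor $\kappa_{n,k}^4$? This would remove the logarithms from \eqref{eq:none} and
replace $\eps^{-5}$ by $\eps^{-1}$ in \eqref{eq:eps}.
\end{problem}

\end{document}
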